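# A Short Proof of the Error Bounds for TRAK

Claude

*Autonomous unpublished manuscript*

**Abstract.** TRAK estimates the effect of a training point on a prediction by combining linearization, approximate leave-one-out (ALO), and random projection. Tong, Zou, Ghosh and Maleki bounded the effect of each step, and deduced that TRAK separates influential points from unrelated ones. We give a short proof of their bounds. All the upper bounds follow from two elementary lemmas and the Johnson–Lindenstrauss tail inequality, with no consistency theory for the fitted parameter. The ALO step, the longest part of the original proof, becomes a single residual estimate. This estimate also improves both ALO bounds by the factor $\|\beta^*\|/\sqrt n$. We give counterexamples for three places where the original statements say more than their proofs support.

## 1 Introduction

### 1.1 Related work and contributions

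Data attribution asks which training examples are responsible for a model's output. Deleting an example and retraining answers the question at great cost. Influence functions (Koh and Liang, 2017), ALO (Rad and Maleki, 2020) and TRAK (Park et al., 2023) are cheaper substitutes.

Tong et al. (2026), cited below as [T], analyzed the three approximations in TRAK for nonlinear models with fewer parameters than samples. Their main result is the collection of bounds in [T, Table 1], stated as Propositions 2.4 and 2.5 and Theorems 2.6, 2.9, 2.12, 2.13 and 2.15. We know of no other proof of it. Individual steps have been studied in other settings. Rubinstein and Hopkins (2026) found the sharp error of a Newton step in Gaussian logistic regression. Hu et al. (2026) studied when projection preserves influence, and Seth et al. (2027) studied the damping and noise that it introduces.

This paper proves all seven statements, with the corrections listed below. Two observations do most of the work.

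**A crude parameter bound is enough.** Comparing two values of the training loss gives $\|\hat\beta-\beta^*\|\lesssim\|\beta^*\|$. This is far from consistency, but it already makes a fitted gradient nearly orthogonal to any vector independent of its data point.

**One vector nearly solves both ALO systems.** The linearized and ALO displacements solve two linear systems. We insert the same leave-one-out vector into both and bound the residual. This removes the need for an entrywise bound on either solution, and hence for the transfer inequality [T, Lemma B.11].

We keep several ingredients of [T]: the integrated Hessians, the leave-one-out reference matrix, the $\ell_2$–$\ell_\infty$ bound for diagonal matrices, and a Chebyshev estimate used for the lower bounds. Leave-one-out decoupling is also central to El Karoui et al. (2013) and Rad and Maleki (2020). Bounding an error through a residual is standard; see Rubinstein and Hopkins (2026). No result of [T] is assumed.

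**Scope.** We use only hypotheses that [T] states or uses in its proofs. We depart from its printed statements in three places, each of which fails under its formal assumptions.

1. The proofs in [T] use sub-Gaussian tails for every linear functional of the gradient, while its Assumption B.4 controls only the norm and the second moments. We assume what the proofs use (see Example B.1).
2. The lower bound of order $k/d$ for projection needs $k\ge c\log n$ (Example B.2). Our bound covers every $k$ and is the printed one in that range.
3. The upper bound in [T, Theorem 2.6] is printed without the logarithmic factor with which its proof ends. We keep that factor (see Example B.3).

### 1.2 TRAK influence function

Let $z_j=(y_j,x_j)$, $j\in[n]$, be the training points, and let $z_{\rm new}$ be a test point. For $\beta\in\mathbb R^d$, with $d<n$, write $f_j(\beta)=f(x_j;\beta)$ and $\ell_j(u)=\ell(y_j,u)$. Let $\hat\beta$ and $\hat\beta_{/i}$ minimize
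$$L(\beta)=\sum_{j=1}^n\ell_j(f_j(\beta))\qquad\text{and}\qquad L_{/i}(\beta)=\sum_{j\ne i}\ell_j(f_j(\beta)).$$
For $j\in[n]\cup\{\rm new\}$, the true influence is
$$\mathcal I^{\rm True}(z_i,z_j)=f_j(\hat\beta_{/i})-f_j(\hat\beta).$$
Put $g_j=\nabla f_j(\hat\beta)$, $s_j=\dot\ell_j(f_j(\hat\beta))$ and $h_j=\ddot\ell_j(f_j(\hat\beta))$. Let $G$ have rows $g_1^\top,\dots,g_n^\top$, and let $G_{/i}$ omit row $i$.

**Step 1: Linearization.** Replace $f_j$ by $\breve f_j(\beta)=f_j(\hat\beta)+g_j^\top(\beta-\hat\beta)$ in $L$ and $L_{/i}$, and call the minimizers $\breve\beta$ and $\breve\beta_{/i}$. Set
$$\mathcal I^{\rm Linear}(z_i,z_j)=g_j^\top(\breve\beta_{/i}-\breve\beta).$$

**Step 2: ALO.** With $H=\sum_{j=1}^n h_jg_jg_j^\top$, set
$$\mathcal I^{\rm ALO}(z_i,z_j)=\frac{s_i\,g_j^\top H^{-1}g_i}{1-h_i\,g_i^\top H^{-1}g_i}.$$

**Step 3: Random projection.** Let $S\in\mathbb R^{d\times k}$, $1\le k\le d$, have i.i.d. standard Gaussian entries, independent of all data. The score $\mathcal I^{\rm TRAK}(z_i,z_j;k)$ is the ALO formula with each gradient $g$ replaced by $S^\top g$ and $H$ by $S^\top HS$.

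## 2 Main theoretical contributions

### 2.1 Theoretical framework

The points $z_1,\dots,z_n,z_{\rm new}$ are i.i.d., and $\beta^*\neq0$ is the true parameter. We write $g_j^*,s_j^*,h_j^*$ for the quantities above evaluated at $\beta^*$. Each $f_j$ is $C^2$. Each $\ell_j$ is convex and $C^2$ on an open interval, and infinite outside it. Minimizers are measurable functions of the data that define them.

Fix $\epsilon>0$, put
$$B=\|\beta^*\|,\qquad a=B^2/n,$$
and assume, as in [T], that $a\le n^{-\epsilon}$.

The letters $c,C,\mu$ denote positive constants independent of $n,d,k$, and $c,C$ may change between occurrences. The deterministic number $K\ge1$ is at most a fixed power of $\log n$. "With high probability" means with probability tending to one. We write $X\lesssim Y$ if, for some fixed $r$, with high probability $X\le(\log n)^rY$ **simultaneously for all indices involved**. In particular, $X\lesssim\sqrt a$ implies $X=o(1)$.

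**Assumption 2.1 (Regularity).** Let $T_i$ be the convex hull of $\beta^*,\hat\beta,\hat\beta_{/i}$. Let $D_i(\beta)=\operatorname{diag}(\ddot\ell_j(f_j(\beta)))_{j\ne i}$, and define $\breve D_i$ likewise from $\breve f_j$. With high probability, the following hold for all $i\in[n]$.

- **(R1)** On $T_i$, $\|\nabla f_j\|\le K$ and $\|\nabla^2f_j\|\le C/B^2$ for all $j\in[n]\cup\{\rm new\}$.
- **(R2)** The eigenvalues of $G^\top G$, and those of $\nabla^2L$ on $T_i$, lie in $[c/a,\,C/a]$.
- **(R3)** On the interval $f_i(T_i)$, $|\dot\ell_i|\le K$ and $\mu\le\ddot\ell_i\le K$.
- **(R4)** For $\beta\in\{\hat\beta_{/i},\beta^*\}$, $\|D_i(\beta)-D_i(\hat\beta)\|_F\le Ka^{-1/2}\|\beta-\hat\beta\|$.
- **(R5)** On the segment $[\hat\beta,\breve\beta_{/i}]$, $\breve D_i\succeq\mu I$ and $\|\breve D_i-D_i(\hat\beta)\|_F\le Ka^{-1/2}\|\breve\beta_{/i}-\hat\beta\|$.

These conditions are contained in [T, Assumptions B.2, B.3, B.5, B.6].

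**Assumption 2.2 (Sub-Gaussian gradients).** For every unit vector $v$,
$$\mathbb E\exp\big(B^2(v^\top g_1^*)^2/K^2\big)\le2.$$

This is the property invoked in [T, Appendices B.2.2 and B.2.7]. The next assumption is needed only for lower bounds.

**Assumption 2.3 (Centered score).** $\mathbb E[s_1^*\mid x_1]=0$ and $\mathbb E(s_1^*)^2\le K$.

The proof of [T, Lemma B.10] uses the score in this way. The assumption also follows from the main-text hypotheses of [T], where $\ell$ is the true negative log-likelihood and $\dot\ell$ is $K$-Lipschitz. Indeed, a likelihood ratio has mean at most one, so $\mathbb E[e^{-ts_1^*-Kt^2/2}\mid x_1]\le1$. Expanding at $t=0$ gives both claims.

### 2.2 Theoretical results

#### 2.2.1 Overview of the results

Assumptions 2.1 and 2.2 are in force throughout. Table 1 lists the upper bounds, up to logarithmic factors.

| Quantity | At $(z_i,z_i)$ | At $(z_i,z_{\rm new})$ | Result |
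|---|---|---|---|
| $\mathcal I^{\rm True}$ | $B^2/n$ | $B/n$ | Theorem 2.4 |
| $\mathcal I^{\rm Linear}-\mathcal I^{\rm True}$ | $B^2/n$ | $B/n$ | Theorem 2.4 |
| $\mathcal I^{\rm ALO}-\mathcal I^{\rm Linear}$ | $B^3/n^2$ | $B^2/n^2$ | Theorem 2.5 |
| $\mathcal I^{\rm TRAK}$ | $(B^2/n)(k/d)$ | $(B/n)\sqrt{k/d}$ | Theorem 2.7 |

*Table 1. In [T], the third row is $B^2/n^{3/2}$ and $B/n^{3/2}$. The other rows are the same.*

A power of $\log n$ is eventually smaller than $n^\epsilon$, so these bounds imply the versions in [T] that carry a factor $n^\epsilon$.

#### 2.2.2 Size of influence and linearization step

**Theorem 2.4.** With high probability, for all $i\in[n]$ and $j\in[n]\cup\{\rm new\}$,
$$|\mathcal I^{\rm True}(z_i,z_j)|+|\mathcal I^{\rm Linear}(z_i,z_j)|\le CK^3\frac{B^2}{n}.\tag{1}$$
At the independent test point,
$$|\mathcal I^{\rm True}(z_i,z_{\rm new})|+|\mathcal I^{\rm Linear}(z_i,z_{\rm new})|\lesssim\frac Bn.\tag{2}$$
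Suppose also that Assumption 2.3 holds, and that $\min_i|s_i^*|\ge c$ and $\min_i\|g_i^*\|\ge c$ with high probability, as in [T, Assumption B.8]. Then, with high probability,
$$\min_i|\mathcal I^{\bullet}(z_i,z_i)|\ge c\,\frac{B^2}{n},\qquad\bullet\in\{{\rm True},{\rm Linear},{\rm ALO}\}.\tag{3}$$

By the triangle inequality, (1) and (2) also bound the linearization error. Inequality (1) uses no independence and holds for any test point satisfying (R1). The proof is in Appendix A.1.1.

#### 2.2.3 ALO step

**Theorem 2.5.** We have
$$|\mathcal I^{\rm Linear}(z_i,z_i)-\mathcal I^{\rm ALO}(z_i,z_i)|\lesssim\frac{B^3}{n^2},\qquad|\mathcal I^{\rm Linear}(z_i,z_{\rm new})-\mathcal I^{\rm ALO}(z_i,z_{\rm new})|\lesssim\frac{B^2}{n^2}.$$

The proof is in Appendix A.1.2.

**Remark 2.6.** These bounds improve [T, Theorems 2.12 and 2.13] by the factor $B/\sqrt n\le n^{-\epsilon/2}$. The second has the order observed numerically in [T, Appendix C.2]. For Gaussian logistic regression with $B^2\asymp d\ll\sqrt n$, the corresponding rate $d/n^2$ is due to Rubinstein and Hopkins (2026).

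#### 2.2.4 Projection step

**Theorem 2.7.** For any $1\le k\le d$,
$$|\mathcal I^{\rm TRAK}(z_i,z_i;k)|\lesssim\frac{B^2}{n}\frac kd,\qquad|\mathcal I^{\rm TRAK}(z_i,z_{\rm new};k)|\lesssim\frac Bn\sqrt{\frac kd}.\tag{4}$$
If Assumption 2.3 also holds, then with high probability, for all $i$,
$$|\mathcal I^{\rm TRAK}(z_i,z_i;k)|\ge c\,n^{-4/k}\,\frac kd\,|\mathcal I^{\rm ALO}(z_i,z_i)|.\tag{5}$$

The factor $n^{-4/k}$ is bounded below when $k\ge c\log n$. The proof is in Appendix A.1.3.

### 2.3 Discussion of the theoretical results

Under the hypotheses of (3) and for $k\ge c\log n$, the theorems give
$$\frac{\max_i|\mathcal I^{\rm TRAK}(z_i,z_{\rm new};k)|}{\min_i|\mathcal I^{\rm TRAK}(z_i,z_i;k)|}\lesssim\frac1B\sqrt{\frac dk}.$$
This is the separation found in [T]. It takes effect once $k$ exceeds $d/B^2$ by a suitable power of $\log n$.

The constants in (3) and (5) contain no logarithms, as the statements in [T] assert. The proofs in [T] lose logarithmic factors in the lower bounds for $\mathcal I^{\rm Linear}$ and $\mathcal I^{\rm TRAK}$. Lemma A.5 is included only to remove that loss.

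## 3 Conclusion and future directions

Each influence score is, up to a small remainder, a gradient paired with the solution of a well-conditioned linear system. Independence gains a factor $1/B$ in such a pairing, and this accounts for both the separation and the accuracy of ALO. We have not treated $d>n$. We also have not determined whether Assumption 2.3, which Example B.3 violates, removes the logarithm from the linearization error.

# Appendix

**Organization of the appendix.** Section A.1 proves the theorems from the lemmas of Section A.2, which do not depend on the theorems. The upper bounds use only Lemmas A.1–A.3. Section B contains the counterexamples.

## A Proofs

We take $n$ large and make all deterministic estimates on the event of Assumption 2.1. We never condition on this event when using independence. A vector defined through a matrix inverse is set to zero if the inverse does not exist.

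Define
$$\begin{aligned}
M_i^{\rm True}&=\int_0^1\nabla^2L_{/i}\big(\hat\beta+t(\hat\beta_{/i}-\hat\beta)\big)\,dt,\\
M_i^{\rm Linear}&=G_{/i}^\top\bar D_iG_{/i},\qquad\bar D_i=\int_0^1\breve D_i\big(\hat\beta+t(\breve\beta_{/i}-\hat\beta)\big)\,dt,\\
M_i^{\rm ALO}&=G_{/i}^\top D_i(\hat\beta)G_{/i}=H-h_ig_ig_i^\top.
\end{aligned}$$
For each of these three labels, put $\Delta_i^\bullet=s_i(M_i^\bullet)^{-1}g_i$. We will use two facts repeatedly.

- **Lemma A.1:** $M_i^\bullet\succeq(c/a)I$, $\|\Delta_i^\bullet\|\le CK^2a$, and $\mathcal I^\bullet(z_i,z_j)=g_j^\top\Delta_i^\bullet$, up to a remainder $O(K^4a/n)$ for the true influence.
- **Lemma A.2:** $\|g_j-g_j^*\|\lesssim1/B$, and $|g_j^\top v|\lesssim\|v\|/B$ when $v$ is independent of $z_j$.

### A.1 Proofs of theorems

#### A.1.1 Proof of Theorem 2.4

Inequality (1) follows from Lemma A.1 and $\|g_j\|\le K$. Each $\Delta_i^\bullet$ is independent of $z_{\rm new}$, so Lemma A.2 gives $|g_{\rm new}^\top\Delta_i^\bullet|\lesssim a/B=B/n$. Since $a/n\le B/n$, this proves (2).

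For (3), Taylor's formula at $\hat\beta$ and (R1) give
$$f_i(\hat\beta)-f_i(\beta^*)=g_i^\top(\hat\beta_{/i}-\beta^*)-g_i^\top\Delta_i^{\rm True}+O\big(\|\hat\beta-\beta^*\|^2/B^2\big).$$
By Lemmas A.1 and A.4, the last two terms are $\lesssim a$ in absolute value, and $\|\hat\beta_{/i}-\beta^*\|\lesssim a\sqrt n$. As $\hat\beta_{/i}$ is independent of $z_i$, Lemma A.2 shows that the first term is $\lesssim a\sqrt n/B=\sqrt a$ in absolute value.

Thus $|s_i-s_i^*|=o(1)$ by (R3), and $\|g_i-g_i^*\|=o(1)$ by Lemma A.4, uniformly in $i$. Lemmas A.1 and A.5 give $\|M_i^\bullet\|\le C/a$. Therefore
$$|g_i^\top\Delta_i^\bullet|\ge\frac{|s_i|\,\|g_i\|^2}{\|M_i^\bullet\|}\ge ca.$$
The remainder in Lemma A.1 is $o(a)$, which proves (3). ∎

#### A.1.2 Proof of Theorem 2.5

Fix $i$; all estimates are uniform in $i$. Let $G_0$ have rows $\nabla f_j(\hat\beta_{/i})^\top$, $j\ne i$, and put
$$W_0=D_i(\hat\beta_{/i}),\qquad M_0=G_0^\top W_0G_0,\qquad w=M_0^{-1}g_i.$$
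The matrix $M_0$ is a function of the points other than $z_i$. Let $M=G_{/i}^\top WG_{/i}$ be **either** $M_i^{\rm Linear}$ or $M_i^{\rm ALO}$, so that $W$ is $\bar D_i$ or $D_i(\hat\beta)$. We show that $w$ nearly solves $Mw=g_i$.

By Lemma A.1, both $\|\hat\beta_{/i}-\hat\beta\|$ and $\|\breve\beta_{/i}-\hat\beta\|$ are $\lesssim a$. By (R1), each row of $G_{/i}-G_0$ therefore has norm $\lesssim a/B^2=1/n$. Together with (R4) and (R5), this gives
$$\|G_{/i}-G_0\|\lesssim n^{-1/2},\qquad\|W-W_0\|_F\lesssim\sqrt a.$$
Then (R2) and (R3) give $\|G_{/i}\|,\|G_0\|\lesssim a^{-1/2}$ and $\|W_0\|\lesssim1$. Hence
$$M-M_0=G_{/i}^\top(W-W_0)G_{/i}+E,\qquad\|E\|\lesssim(an)^{-1/2}=1/B,\tag{6}$$
where $E=(G_{/i}-G_0)^\top W_0G_{/i}+G_0^\top W_0(G_{/i}-G_0)$. In particular $\|M-M_0\|\lesssim a^{-1/2}$, so this norm is $o(1/a)$. Thus $M_0$ is invertible, $\|M_0^{-1}\|\le Ca$, and $\|w\|\lesssim a$.

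For $j\in[n]\setminus\{i\}$, the vector $M_0^{-1}g_j^*$ is independent of $z_i$. Lemma A.2 gives
$$|g_j^\top w|\le|g_i^\top M_0^{-1}g_j^*|+\|g_j-g_j^*\|\,\|w\|\lesssim a/B.$$
Since $W-W_0$ is diagonal and $M_0w=g_i$, (6) now yields
$$\|Mw-g_i\|\le\|G_{/i}\|\,\|W-W_0\|_F\,\|G_{/i}w\|_\infty+\|E\|\,\|w\|\lesssim a/B.$$
So $\|w-M^{-1}g_i\|\lesssim a^2/B$ for both choices of $M$. As $|s_i|\le K$, the triangle inequality gives
$$\|\Delta_i^{\rm Linear}-\Delta_i^{\rm ALO}\|\lesssim a^2/B=B^3/n^2.$$
Pairing with $g_i$ proves the first bound. Pairing with $g_{\rm new}$ and applying Lemma A.2 proves the second. ∎

#### A.1.3 Proof of Theorem 2.7

Write $M=M_i^{\rm ALO}$, and let $U=S(S^\top S)^{-1/2}$. The columns of $U$ are orthonormal and span a uniformly random subspace, independent of the data. Identity (8) below, with $N=S^\top MS$ and $\phi=S^\top g_i$, gives
$$\mathcal I^{\rm TRAK}(z_i,z_j;k)=g_j^\top v_i,\qquad v_i=s_iU(U^\top MU)^{-1}U^\top g_i.$$
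The eigenvalues of $U^\top MU$ lie in $[c/a,\|M\|]$.

Apply Lemma A.3, conditionally on the data, with $t=e^{-1}n^{-4/k}$ and with $t=\log^2n$. Each failure probability is at most $n^{-2}$. So with high probability, for all $i$,
$$e^{-1}n^{-4/k}\frac kd\|g_i\|^2\le\|U^\top g_i\|^2\le(\log n)^2\frac kd\|g_i\|^2.\tag{7}$$
It follows that $|g_i^\top v_i|\lesssim ak/d$ and $\|v_i\|\lesssim a\sqrt{k/d}$. Since $v_i$ is independent of $z_{\rm new}$, Lemma A.2 completes the proof of (4).

Finally,
$$|\mathcal I^{\rm TRAK}(z_i,z_i;k)|\ge\frac{|s_i|\,\|U^\top g_i\|^2}{\|M\|},\qquad|\mathcal I^{\rm ALO}(z_i,z_i)|\le Ca\,|s_i|\,\|g_i\|^2.$$
Together with (7) and Lemma A.5, these give (5). ∎

### A.2 Technical lemmas

**Lemma A.1 (Common form of the scores).** For all three labels, $M_i^\bullet\succeq(c/a)I$ and $\|\Delta_i^\bullet\|\le CK^2a$. Moreover,
$$\|M_i^{\rm True}\|\le C/a,\qquad\Delta_i^{\rm True}=\hat\beta_{/i}-\hat\beta,\qquad\Delta_i^{\rm Linear}=\breve\beta_{/i}-\hat\beta.$$
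The identity $\mathcal I^\bullet(z_i,z_j)=g_j^\top\Delta_i^\bullet$ is exact for Linear and ALO, and holds with error at most $CK^4a/n$ for True.

*Proof.* Deleting point $i$ changes $G^\top G$ by at most $K^2$ in norm. It changes $\nabla^2L$ on $T_i$ by at most $K^3+CK/B^2$. Both amounts are $o(1/a)$. The matrix bounds thus follow from (R2), (R3) and (R5), and $\|s_ig_i\|\le K^2$ gives the bound on $\Delta_i^\bullet$.

The full linearized objective is convex, with gradient $0$ and Hessian $H\succ0$ at $\hat\beta$. Hence $\breve\beta=\hat\beta$. Both leave-one-out objectives have gradient $-s_ig_i$ at $\hat\beta$ and gradient $0$ at their own minimizers. Integrating their Hessians along the segments identifies $\Delta_i^{\rm True}$ and $\Delta_i^{\rm Linear}$. By (R1), the Taylor remainder for $\mathcal I^{\rm True}$ is at most $C\|\Delta_i^{\rm True}\|^2/B^2\le CK^4a/n$.

For $N\succ0$ and $h\ge0$, the Sherman–Morrison formula gives
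$$\frac{(N+h\phi\phi^\top)^{-1}\phi}{1-h\phi^\top(N+h\phi\phi^\top)^{-1}\phi}=N^{-1}\phi.\tag{8}$$
Taking $N=M_i^{\rm ALO}$, $h=h_i$ and $\phi=g_i$ proves the ALO identity. ∎

**Lemma A.2 (Near orthogonality).** For $j\in[n]\cup\{\rm new\}$, we have $\|g_j-g_j^*\|\lesssim1/B$. Given a list of at most $n^2$ pairs $(j,v)$, each with $j$ fixed and $v$ a random vector independent of $z_j$, we have $|g_j^\top v|\lesssim\|v\|/B$ for all of them.

*Proof.* By (R3), with $t=f_j(\hat\beta)-f_j(\beta^*)$,
$$\ell_j(f_j(\beta^*))-\ell_j(f_j(\hat\beta))\le K|t|-\mu t^2/2\le K^2/(2\mu).$$
Sum over $j\in[n]$, and use (R2) and $\nabla L(\hat\beta)=0$:
$$\frac c{2a}\|\hat\beta-\beta^*\|^2\le L(\beta^*)-L(\hat\beta)\le\frac{nK^2}{2\mu}.$$
Thus $\|\hat\beta-\beta^*\|\le CKB$, and (R1) gives $\|g_j-g_j^*\|\le CK/B$.

The vector $g_j^*$ depends only on $z_j$. Conditioning on $v$ and using Assumption 2.2,
$$\mathbb P\big(|v^\top g_j^*|>K(\log n)\|v\|/B\big)\le2e^{-\log^2n}.$$
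A union bound and the triangle inequality finish the proof. ∎

**Lemma A.3 (Dasgupta and Gupta, 2003, Lemma 2.2).** Let $\xi$ be $d/k$ times the squared length of the projection of a fixed unit vector onto a uniformly random $k$-dimensional subspace of $\mathbb R^d$. Then $\mathbb P(\xi\le t)$ for $0<t<1$, and $\mathbb P(\xi\ge t)$ for $t>1$, are at most $(te^{1-t})^{k/2}$.

The remaining two lemmas are used only for the lower bounds.

**Lemma A.4.** Under Assumption 2.3, $\|\hat\beta-\beta^*\|\lesssim a\sqrt n$ and $\|g_j-g_j^*\|\lesssim n^{-1/2}$.

*Proof.* This is the argument of [T, Lemma B.10]. With high probability, $\nabla L(\beta^*)$ equals $\sum_js_j^*g_j^*\mathbf 1\{\|g_j^*\|\le K\}$. The summands are independent and centered, with second moments at most $K^3$. Chebyshev's inequality gives $\|\nabla L(\beta^*)\|\lesssim\sqrt n$. By (R2), $\|\hat\beta-\beta^*\|\le Ca\|\nabla L(\beta^*)\|$. The second claim follows from (R1). ∎

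**Lemma A.5 (Removing the logarithms).** Under Assumption 2.3, with high probability $\|M_i^{\rm ALO}\|,\|M_i^{\rm Linear}\|\le C/a$ for all $i$.

*Proof.* By (R2), (R5) and Lemma A.1, the difference of the two matrices has norm $\lesssim a^{-1/2}$. It suffices to treat $M_i^{\rm ALO}$. The bound $CK/a$ is immediate, and the task is to remove $K$.

First consider
$$H_*=\sum_jh_j^*g_j^*g_j^{*\top}=\nabla^2L(\beta^*)-\sum_js_j^*\nabla^2f_j(\beta^*).$$
For independent centered $d\times d$ matrices $X_j$, Tropp (2016, Theorem I) gives
$$\mathbb E\Big\|\sum_jX_j\Big\|^2\le C\log^2(2d)\sum_j\mathbb E\|X_j\|^2.$$
Apply this with $X_j=s_j^*\nabla^2f_j(\beta^*)\mathbf 1\{\|\nabla^2f_j(\beta^*)\|\le C/B^2\}$. By (R1) and Markov's inequality, $\|H_*-\nabla^2L(\beta^*)\|\lesssim\sqrt n/B^2$. So $\|H_*\|\le C/a$ with high probability.

Next let $J_i=\{j\ne i:h_j>2h_j^*\}$. On this set $h_j-h_j^*>\mu$, so (R4) and Lemma A.4 give $|J_i|\lesssim B^2$. Taking traces in (R2) gives $1\le d\le CK^2B^2$. Choose a deterministic $m\in[n]$, with $m\lesssim B^2$, that bounds every $|J_i|$ with high probability.

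For a fixed set $J$ of size $m$ and a unit vector $v$, Assumption 2.2 gives
$$\mathbb P\Big(\sum_{j\in J}(v^\top g_j^*)^2>tK^2/B^2\Big)\le2^me^{-t}.$$
Take $t=m\log(2n)+d\log5+\log n\lesssim B^2$. A union bound over all such $J$, and over a $1/2$-net of the sphere of size at most $5^d$, shows that $\|\sum_{j\in J_i}g_j^*g_j^{*\top}\|\lesssim1$. Finally,
$$\|M_i^{\rm ALO}\|\le4\|H_*\|+2K\Big\|\sum_{j\in J_i}g_j^*g_j^{*\top}\Big\|+2K\sum_j\|g_j-g_j^*\|^2.$$
By the preceding bound and Lemma A.4, the last two terms are $\lesssim1$, and hence $o(1/a)$. ∎

## B Counterexamples to the uncorrected statements

Each example is a correctly specified likelihood model satisfying the formal Assumptions B.1–B.7 of [T]. None is used in Appendix A. All estimates hold with high probability.

**Example B.1 (Norm-sub-Gaussian gradients are not enough).** Let $d=\lfloor n^{3/4}\rfloor$, $x\sim N(0,I_d/d)$ and $\beta^*=(1,\dots,1)$. Use the logistic loss with $f(x;\beta)=\beta_{J(x)}$, where $J(x)$ indexes the largest coordinate of $x$. The gradient is a uniformly random coordinate vector, so it has norm one and second moment $I/B^2$.

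The problem splits into $d$ cells. Uniformly over cells, a cell has $m\sim n^{1/4}$ points, of which $r\sim me/(1+e)$ have label one. Its fitted parameter is $\log(r/(m-r))=1+o(1)$. The Gram matrices and Hessians are diagonal with entries of order $n/d$, and the loss derivatives are bounded. Also $\max_i\|\hat\beta_{/i}-\hat\beta\|=O(1/m)\le\|\hat\beta-\beta^*\|$, by the central limit theorem in one cell. These facts give the assumptions of [T].

If $y_i=1$ and $z$ lies in the same cell as $z_i$, then
$$\mathcal I^{\rm True}(z_i,z)=\mathcal I^{\rm Linear}(z_i,z)=\log\Big(1-\frac1r\Big),\qquad\mathcal I^{\rm ALO}(z_i,z)=-\frac m{(m-1)r}.$$
These have order $n^{-1/4}$, and their difference is $(2r/m-1)/(2r^2)+O(m^{-3})\asymp n^{-1/2}$. Every test point shares a cell with some such $z_i$. With $\epsilon=1/10$, this contradicts [T, Proposition 2.5, Theorems 2.12 and 2.13], and [T, Theorem 2.15] at $k=d$.

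**Example B.2 (Small projection dimension).** Take Gaussian linear regression with $d=B^2=\lfloor\sqrt n\rfloor$, $x\sim N(0,I_d/d)$ and unit noise variance. Uniformly in $i$, $M_i^{\rm ALO}=(n/d)(I+o(1))$ and $\|x_i\|=1+o(1)$. Hence
$$\frac{\mathcal I^{\rm TRAK}(z_i,z_i;k)}{\mathcal I^{\rm ALO}(z_i,z_i)}=(1+o(1))\|U^\top x_i\|^2.$$
The variables $d\|U^\top x_i\|^2$ are i.i.d. $\chi_k^2$. If $k=o(\log n)$, then $\mathbb P(\chi_k^2\le tk)\ge\mathbb P(\chi_1^2\le t)^k=n^{-o(1)}$ for every fixed $t>0$. The smallest ratio is therefore $o_p(k/d)$.

**Example B.3 (The logarithm in the linearization error).** Let $d=1$, $\beta^*=1$, $t=\beta-1$ and $x\sim N(0,1)$. Use the Bernoulli loss $-y\log u-(1-y)\log(1-u)$, with
$$f(x;\beta)=\begin{cases}\tfrac12+xt,&x>0,\\ n^{-2}+t^2,&x\le0.\end{cases}$$
All labels with $x_j\le0$ vanish, so all the objectives are convex. Also $\max_j|x_j|\le\log n$.

For $|t|\le n^{-1/3}$, both $L''$ and $L_{/i}''$ equal $(3+o(1))n$. The central limit theorem for $L'(\beta^*)$ then gives $n^{-2/3}\le|\hat t|\le n^{-2/5}$. For $|t-\hat t|\le n^{-3/4}$, the linearized objectives have second derivative $(2+o(1))n$. All leave-one-out displacements are thus $O(n^{-1}\log n)=o(|\hat t|)$. On the relevant intervals, the first three loss derivatives are bounded and $\ddot\ell\ge1$. These facts give the formal assumptions of [T]. Assumption 2.2 holds as well, since $g_1^*=\max(x_1,0)$.

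For $x_i>0$ we have $|s_i|=2+o(1)$, and so
$$|\mathcal I^{\rm True}(z_i,z_i)-\mathcal I^{\rm Linear}(z_i,z_i)|=(2+o(1))\,x_i^2\Big(\frac1{2n}-\frac1{3n}\Big).$$
The maximum over these $i$ has order $(\log n)/n$, whereas $B^2/n=1/n$.
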